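\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\normi}[1]{\left\|#1\right\|_\infty}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\syncAlg}{\textsc{SS-Iterative}}
\newcommand{\asyncAlg}{\textsc{Async-SS-Iterative}}

\begin{document}

\title{Self-stabilizing Iterative Computation\\ by a Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A sensor network can solve a strictly diagonally dominant linear system by running the Jacobi iteration forever on its current readings. Hoch, Bickson and Dolev proved that in synchronous rounds this procedure is self-stabilizing: if the readings stay within $\delta$ of a fixed vector, then from any initial state the error after $t$ rounds is at most $c_1\delta$ plus $c_2^t$ times the initial error, where $c_2<1$.

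We prove this theorem by examining one node in one round, chosen by the classical maximum principle. The proof uses no induction, recurrence, geometric series or matrix norm. It does not need the original normalization hypothesis, and its constant $c_1$ is never larger than the original one and can be smaller by any factor.

The same inequality covers fair asynchronous runs, provided that the initial error accounts for registers and unfinished sums, and that $c_2$ is replaced by $\sqrt{c_2}$. We show that the original asynchronous statement, which omits the registers, is false.
\end{abstract}

\section{Introduction}
Calibrating a network of sensors is one of several distributed tasks that amount to solving a linear system $W\uu=\vv$, in which each node holds one row of $W$ and measures one entry of $\vv$. The measurements fluctuate, and a transient fault may leave the nodes in any state. Hoch, Bickson and Dolev~\cite{HBD} proposed the algorithm \syncAlg{} for this setting. Their main result, \cite[Theorem~1]{HBD}, says that for a normalized diagonally dominant $W$, the synchronous algorithm forgets its initial state at a geometric rate and keeps an error of order $\delta$, where $\delta$ bounds the fluctuation.

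Their proof, repeated in~\cite{BHAD}, derives a closed formula for the error by induction, bounds the norms of two matrices, and sums a geometric series. The shortest earlier route known to us is the standard one for inexact contractions. It bounds the same two norms, derives a recurrence for the norm of the error, and solves the recurrence. It goes back to work of Ostrowski, Urabe and others, unified by Ortega and Rheinboldt~\cite{OR}; a recent version is~\cite[Theorem~1]{BD}.

In this paper we do not follow the error from round to round. We look for the node and the round at which the error exceeds a geometrically decaying curve by the largest amount. The update rule at that single place bounds this amount, and the theorem follows. The entire argument is the proof of Theorem~\ref{thm:main}, and it relies on no other result.

The tool is classical. Examining a largest coordinate is the usual way to prove the bound of Ahlberg and Nilson~\cite{AN} and Varah~\cite{Varah} on $\normi{W^{-1}}$, and our $c_1$ is their constant. Subtracting a comparison function before taking the maximum is the discrete maximum principle, used for difference schemes since Gerschgorin~\cite{Ger}; see~\cite{Suli} for the principle on a space-time mesh. Our contribution is to apply it to a whole run of \syncAlg. We have not seen the theorem proved in this way.

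Other works treat asynchronous iterations. Their convergence theory is due to Chazan and Miranker~\cite{CM} and is developed in~\cite{BT}, where the idea of counting how many times old information has been replaced, which we also use, is standard. Perturbations are studied in~\cite{SMB,BD}, and rates are obtained from comparison functions in~\cite[Lemma~3.3]{FJ}.

Section~\ref{sec:model} fixes the model and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:analysis} contains the proof, and Section~\ref{sec:examples} examines its constants. Section~\ref{sec:async} treats asynchronous runs. Section~\ref{sec:discussion} compares the proof with earlier ones.

\section{Model and Problem Definition}\label{sec:model}
We use the model of~\cite{HBD}. There are nodes $p_1,\dots,p_n$ and fixed real weights $w_{p_i,p_j}$, with $w_{p_i,p_i}\neq0$. For $j\ne i$, node $p_i$ hears from $p_j$ whenever $w_{p_i,p_j}\neq0$. The weights define a matrix $W$ by
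\[
 W_{ii}=\frac1{w_{p_i,p_i}}\;,\qquad
 W_{ij}=-\frac{w_{p_i,p_j}}{w_{p_i,p_i}}\quad(j\neq i)\;.
\]
In round $t\geq1$, node $p_i$ reads an input $I_i(t)$ and produces an output $O_i(t)$. Rounds are counted from an arbitrary configuration $\C$, whose outputs form the vector $O(0)$. We write $\normi{\xx}=\max_i|\xx_i|$.

\begin{definition}
The inputs are $\delta$-{\bf bounded} around $\vv$ if $\normi{I(t)-\vv}\leq\delta$ for every input vector $I(t)$ of the run.
\end{definition}

\begin{definition}
An algorithm $\epsilon$-{\bf always converges} if
$\normi{O(T)-\uu}\leq\epsilon(T,\delta,\C)$
for every initial configuration $\C$ and every run of $T$ rounds whose inputs are $\delta$-bounded around a vector $\vv$, where $W\uu=\vv$.
\end{definition}

\begin{definition}
Let $d_i=|W_{ii}|$ and $s_i=\sum_{j\neq i}|W_{ij}|$. The matrix $W$ is {\bf diagonally dominant} if $s_i<d_i$ for all $i$. It is {\bf normalized} if in addition $d_i\geq1$ for all $i$.
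\end{definition}

\section{The Algorithm}\label{sec:alg}
In each round of \syncAlg, every node sends its previous output to its neighbors and then sets
\[
 O_i(t)=w_{p_i,p_i}I_i(t)+\sum_{j\neq i}w_{p_i,p_j}O_j(t-1)\;.
\]
Dividing by $w_{p_i,p_i}$ puts this rule in the form
\begin{equation}\label{eq:update}
 W_{ii}\,O_i(t)+\sum_{j\neq i}W_{ij}\,O_j(t-1)=I_i(t)\;.
\end{equation}

\section{Analysis of \syncAlg}\label{sec:analysis}
\begin{theorem}\label{thm:main}
Let $W$ be diagonally dominant. Let $c_1=\max_i 1/(d_i-s_i)$, and let $c_2\in(0,1)$ be any number with $c_2\geq\max_i s_i/d_i$. Then \syncAlg{} $\epsilon$-always converges with
\[
 \epsilon(T,\delta,\C)=\delta\cdot c_1+c_2^{\,T}\cdot\normi{O(0)-\uu}\;.
\]
\end{theorem}

\begin{proof}
Put $z=\normi{O(0)-\uu}$, and choose a node $p_i$ and a round $t\in\{0,\dots,T\}$ that maximize
\[
 M=|O_i(t)-\uu_i|-c_2^{\,t}z\;.
\]
We must show that $M\leq\delta c_1$. If $t=0$ then $M\leq0$. Otherwise, subtract row $i$ of $W\uu=\vv$ from Eq.~\eqref{eq:update}. By maximality $|O_j(t-1)-\uu_j|\leq M+c_2^{\,t-1}z$ for all $j$, so the triangle inequality gives
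\begin{equation}\label{eq:key}
 d_i\,(M+c_2^{\,t}z)\;\leq\;\delta+s_i\,(M+c_2^{\,t-1}z)\;.
\end{equation}
Since $s_i\leq c_2d_i$, we may drop the terms containing $z$, which leaves $(d_i-s_i)M\leq\delta$.
\qed\end{proof}

Theorem~1 of~\cite{HBD} asserts that such constants $c_1>0$ and $c_2\in(0,1)$ exist when $W$ is normalized, diagonally dominant and invertible. It is therefore a special case of Theorem~\ref{thm:main}.

\section{Examples and Constants}\label{sec:examples}
The proof in~\cite{HBD} also supplies explicit constants, and nothing is lost with respect to them. In terms of
\[
 a=\max_i \frac1{d_i}\;,\qquad q=\max_i \frac{s_i}{d_i}\;,
\]
they are $a/(1-q)$ and $q$. Theorem~\ref{thm:main} allows $c_2=q$, unless $q=0$, when it allows every $c_2\in(0,1)$. Moreover $c_1\leq a/(1-q)$, because
\[
 \frac1{d_i-s_i}=\frac{1/d_i}{1-s_i/d_i}\leq\frac a{1-q}\;.
\]

\begin{example}
Let $W=\left(\begin{smallmatrix}1&0\\1-L&L\end{smallmatrix}\right)$ with $L>1$. Then $c_1=1$, whereas $a/(1-q)=L$.
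\end{example}

\begin{example}
Let $W=\left(\begin{smallmatrix}d&-s\\-s&d\end{smallmatrix}\right)$ with $0<s<d$, so that $c_1=1/(d-s)$, and take $c_2=s/d$. Let $\uu=\vv=0$, $O(0)=(z,z)$ with $z>0$, and $I(t)=(\delta,\delta)$. Both outputs in round $t$ equal $\delta c_1+c_2^{\,t}(z-\delta c_1)$. For this matrix neither constant can be lowered: take $\delta=0$ for $c_2$, and take $\delta>0$ and $t\to\infty$ for $c_1$.
\end{example}

\section{Extension to the Asynchronous Model}\label{sec:async}
In \asyncAlg~\cite{HBD}, node $p_j$ communicates with $p_i$ through a register $R_{j,i}$. Each node $p_i$ repeats a \emph{pass}, which has two phases.
\begin{itemize}
\item \emph{Write phase.} Copy $O_i$ to each outgoing register.
\item \emph{Compute phase.} Set $O_i:=w_{p_i,p_i}I_i$. Then read each incoming register $R_{j,i}$ in turn, and add $w_{p_i,p_j}$ times the value read to $O_i$.
\end{itemize}
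The steps of different nodes interleave arbitrarily. The initial registers, variables and program counters are arbitrary as well. A run is \emph{fair} if every node takes infinitely many steps. We cut a fair run into consecutive \emph{rounds}, each a shortest segment that contains a whole pass of every node. During a compute phase $O_i$ is only a partial sum, so by the output of $p_i$ we mean the result of its last completed compute phase.

Theorem~2 of~\cite{HBD} states the bound $\delta c_1+c_2^{\,T}\normi{O(0)-\uu}$ after $T$ rounds, and its proof takes $c_2=q$. Both the initial error and this rate need correction.

\begin{example}
Let $W=\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$, so $q=\frac12$, and let all inputs be $0$, with $\uu=\vv=0$ and $\delta=0$. In each round $p_1$ makes a pass and then $p_2$ does. List the state as $(O_1,O_2,R_{1,2},R_{2,1})$.

From $(0,0,0,1)$, the first round gives $O_1=\frac12$. The stated bound is $0$, whatever the constants are.

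From $(1,1,1,1)$, the first four rounds give
\[
 (\tfrac12,\tfrac12,1,1),\quad
 (\tfrac12,\tfrac14,\tfrac12,\tfrac12),\quad
 (\tfrac14,\tfrac14,\tfrac12,\tfrac14),\quad
 (\tfrac18,\tfrac18,\tfrac14,\tfrac14)\;.
\]
By linearity the error is divided by $4$ every three rounds from then on, so it is not $O(q^T)$.
\end{example}

We therefore measure the whole initial configuration. A value \emph{belongs} to $p_i$ if it is held in $O_i$ or in an outgoing register of $p_i$, and its \emph{error} is its distance from $\uu_i$. If $p_i$ starts in the middle of a compute phase, its \emph{projected value} is the result this phase would have if every remaining read of a register $R_{j,i}$ returned $\uu_j$. Otherwise its projected value is $O_i$. Let $z_0$ be the largest error of an initial register or a projected value. It is determined by $\C$ and $\uu$.

\begin{theorem}\label{thm:async}
Let $W,c_1,c_2$ be as in Theorem~\ref{thm:main}, and let $z=z_0/(1-c_2)$. In every fair run of \asyncAlg{} whose inputs are $\delta$-bounded around $\vv=W\uu$, each output at the end of round $T\geq1$ has error at most
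\[
 \delta\cdot c_1+c_2^{\lceil T/2\rceil}\cdot z\;\leq\;\delta\cdot c_1+(\sqrt{c_2})^{T}\cdot z\;.
\]
\end{theorem}

\begin{proof}
Consider the following finitely many values: the initial registers, the initial $O_i$ of the nodes that do not start in the middle of a compute phase, and the results of the compute phases completed by the end of round $T$. Every value read during these rounds is a copy of one of them. Give \emph{level} $\lceil k/2\rceil$ to the result of a phase begun in round $k$, and level $0$ to all the other values.

A phase begun in round $k$ reads only values of level at least $\lceil k/2\rceil-1$. This is trivial for $k\leq2$. For $k\geq3$, each $p_j$ makes a whole pass in round $k-2$ and rewrites its registers in round $k-1$. From then on, they hold results of phases begun in round $k-2$ or later.

Choose a value that maximizes $M=(\text{error})-c_2^{\,\text{level}}z$. Say it belongs to $p_i$ and has level $t$. There are three cases.
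\begin{itemize}
\item It is an initial value. Then $M\leq z_0-z\leq0$.
\item It is the result of a phase that was under way at the start. Its error is $M+z$, and every value read has error at most $M+z$. As $\sum_{j\ne i}|w_{p_i,p_j}|=s_i/d_i\leq c_2$, comparison with the projected value gives $M+z\leq z_0+c_2(M+z)$. Hence $M+z\leq z$, and $M\leq0$.
\item It has level $t\geq1$. It then satisfies Eq.~\eqref{eq:update}, with the values read in place of the $O_j(t-1)$, and these have error at most $M+c_2^{\,t-1}z$. So Eq.~\eqref{eq:key} holds, and $(d_i-s_i)M\leq\delta$ as before.
\end{itemize}
Thus $M\leq\delta c_1$. Every output at the end of round $T$ comes from a phase begun in that round, and so has level $\lceil T/2\rceil$.
\qed\end{proof}

\section{Discussion}\label{sec:discussion}
Both theorems rest on Eq.~\eqref{eq:key}, applied at a single place in the run. The additional work in Theorem~\ref{thm:async} only serves to say how old a value can be and what the initial state contains. We do not claim that the exponent $\lceil T/2\rceil$ is optimal.

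\subsection{Relation to Inexact Contractions}
Applied to \syncAlg, the argument of~\cite{OR,BD} has three stages.
\begin{enumerate}
\item Write the algorithm as $O(t)=AI(t)+BO(t-1)$, and use row sums to show that $\normi{A}=a$ and $\normi{B}=q<1$.
\item Deduce that $E_t=\normi{O(t)-\uu}$ satisfies $E_t\leq a\delta+qE_{t-1}$.
\item Solve this recurrence, either by unrolling it and summing a geometric series, or by guessing the answer and checking it by induction.
\end{enumerate}
That proof is already short, so the saving is modest in length. In our proof, one triangle inequality in one row does the work of the first two stages, and the third stage disappears. The constant $c_1$ need not be guessed, since it is read off from the final inequality. It is also better, because the recurrence maximizes $1/d_i$ and $s_i/d_i$ separately, possibly at different nodes. On the other hand, the contraction argument applies in any norm, while ours is specific to the maximum norm, in which the theorem is stated.

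\subsection{Relation to the Static Problem}
For a fixed system $W\xx=\mathbf b$, a coordinate $i$ of largest modulus satisfies $d_i|\xx_i|\leq\normi{\mathbf b}+s_i|\xx_i|$. This is the familiar proof that $W$ is invertible and that $\normi{W^{-1}}\leq c_1$~\cite{AN,Varah}. Eq.~\eqref{eq:key} is the same inequality with one additional term on each side, and the choice of $c_2$ lets us discard both. Changing inputs and an arbitrary initial state thus cost only the subtraction of $c_2^{\,t}z$ before the maximum is taken.

\end{document}
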